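# Sharp Radius of Convergence and Resummation of the Risk-Aversion Expansion for Bounded Claims in Continuous Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean-variance approximation of an exponential utility indifference price consists of the first two terms of a power series in the risk aversion $\gamma$. This paper determines where the series is guaranteed to converge and what it says about large $\gamma$. We assume that the claim is bounded and that asset prices are continuous and admit an equivalent local martingale measure of finite entropy. The filtration is arbitrary. We prove that the price is holomorphic in the strip $|\mathrm{Im}\,\gamma|<\pi/w$, where $w$ bounds the width of the no-arbitrage interval at all times, and that the constant $\pi$ is best possible. The price has an integral representation with a density between 0 and 1. Consequently, an explicit model-free formula recovers the price at every real $\gamma$ from the first $n$ coefficients, with an error of order $\tanh^n(|\gamma|w/4)$. This geometric rate is optimal. The same results hold for scalar Brownian backward equations with generator $\frac12z^\top A_tz$, $\|A_t\|\le1$, where $w$ is the oscillation of the bounded claim. For this class, the representation characterizes all value curves and the error bound is exactly minimax.

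**Keywords:** stochastic control; relative entropy; utility indifference pricing; asymptotic expansion; quadratic BSDE; Pick function

## 1. Introduction

Stochastic control problems with a relative entropy cost have the typical form

$$\begin{cases}\displaystyle\inf_h E\Big[\frac12\int_0^T|h_t|^2dt+f(X^h)\Big],\\[2mm] dX^h_t=\beta(X^h_t)\,dt+\varepsilon\sigma(X^h_t)\big[dW_t+\sqrt\gamma\,\Sigma_th_t\,dt\big],\end{cases}\tag{1}$$

where $f$ is a functional on path space and the matrix $\Sigma_t$ selects the directions in which the control acts. If $\Sigma$ is the identity, the value is the free energy $-\gamma^{-1}\log E[e^{-\gamma f(X^0)}]$ (see [1,2]). For a general $\Sigma$ there is no such formula, and the value solves a quadratic backward stochastic differential equation (BSDE). Risk-sensitive control and differential games lead to equations of the same kind with an indefinite quadratic term [3].

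In finance, problems of this type are dual to exponential utility indifference pricing, and the control acts on the risks that cannot be hedged. A standard way to approximate the price $p(\gamma)$ is to truncate the expansion

$$p(\gamma)\sim p_0+p_1\gamma+p_2\gamma^2+\cdots.\tag{2}$$

The first two terms form the mean-variance expansion of Davis [4]. It was extended to Itô process markets in [5] and to semimartingale markets in [6], and a non-asymptotic error bound for Lévy models is given in [7]. In [8,9], the dependence on $\gamma$ is studied through BSDEs. For the free energy of a small noise diffusion, Kannari, Naito and Yamada [1] showed how the error of the two-term expansion depends on $\varepsilon$ and on the regularity of $f$.

These results do not say for which $\gamma$ the full series (2) converges, or whether it is of any use when $\gamma$ is large. The closest work on convergence is that of Kramkov and Pulido [10], which builds on [11]. For Brownian quadratic BSDEs, they prove convergence in a disc whose radius is a non-sharp constant divided by a BMO norm of the terminal value. Their theorem also covers systems and some unbounded data, which we do not treat. In the scalar case, their expansion can be re-centred by a change of measure, and this gives analyticity in some thin strip.

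In this paper, we answer both questions for bounded claims. We treat every market with continuous prices and an equivalent local martingale measure of finite entropy. We also treat every scalar Brownian BSDE with generator $\frac12z^\top A_tz$, $\|A_t\|\le 1$. For a claim with values in $[0,1]$, the results are as follows.

1. The price is holomorphic for $|\mathrm{Im}\,\gamma|<\pi$. Hence (2) converges for $|\gamma|<\pi$, and $\pi$ cannot be increased.
2. There is a function $\eta:[0,1]\to[0,1]$ such that
$$\gamma p(\gamma)=\int_0^1\frac{1-e^{-\gamma}}{1-s(1-e^{-\gamma})}\,\eta(s)\,ds.$$
Conversely, every such $\eta$ comes from a quadratic BSDE.
3. For every real $\gamma$, the coefficients $p_0,\dots,p_{n-1}$ determine $p(\gamma)$ to within $2|\gamma|^{-1}\operatorname{artanh}(\tanh^{n+1}(|\gamma|/4))$. This bound is the best possible for BSDEs, and its geometric rate is the best possible for markets.

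In a market, the range of the claim may be replaced by the largest width of its no-arbitrage interval. To our knowledge, these results are new outside the free energy case, where the first one is elementary.

The main step is to solve the BSDE for complex terminal values. This is a fully coupled, non-Markovian, two-dimensional quadratic system with large data. Quadratic systems can fail to have a solution [12], and the large-data theory of [13] is Markovian. We use convex functions of two solutions, as Kendall [14] and Darling [15] did for martingales on manifolds. The additional observation is that functions which are convex in both $x$ and $1/x$ on a half-plane control all of our equations at once. Passing from a half-plane property to an integral representation and bounds follows the analytic method for composite materials [16–18]. The extremal problems that we then solve are instances of Markov's moment problem [19].

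Section 2 gives the settings, the theorems and their proofs. Section 3 contains examples, which show that the constant is sharp and that neither boundedness nor continuity can be dropped. Section 4 concludes.

## 2. Holomorphic Extension and Resummation of Stochastic Control Problems

Let $(\Omega,\mathcal F_T,\{\mathcal F_t\}_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $L^\infty$ be the space of bounded complex random variables. For real $\xi$, put $\operatorname{osc}\xi=\operatorname{ess\,sup}\xi-\operatorname{ess\,inf}\xi$. We write $H(Q|P)$ for relative entropy and $M^c$ for the continuous part of a martingale $M$. For a process, $\|\cdot\|_\infty$ is the essential supremum of its maximal absolute value.

We define a functional $\Pi$ on real $\xi\in L^\infty$ in two settings.

**Setting (M).** Let $S$ be a continuous $\mathbb R^d$-valued semimartingale. Let $\mathcal M$ be the set of probability measures $Q\ll P$ under which $S$ is a local martingale. Assume that some $Q\in\mathcal M$ is equivalent to $P$ and has $H(Q|P)<\infty$. Define

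$$\Pi(\xi)=\sup_{Q\in\mathcal M}\big\{E^Q[\xi]-H(Q|P)\big\}+\inf_{Q\in\mathcal M}H(Q|P).\tag{3}$$

By [20,21], the infimum is attained at a unique $P^0\in\mathcal M$, which is equivalent to $P$, and

$$H(Q|P)\ge H(Q|P^0)+H(P^0|P),\qquad Q\in\mathcal M.\tag{4}$$

Equality holds if $dQ/dP^0$ is bounded. Indeed, $Q_t=P^0+t(Q-P^0)$ then belongs to $\mathcal M$ for small $|t|$. In the identity $H(Q_t|P)=H(Q_t|P^0)+E^{Q_t}[\log(dP^0/dP)]$, the first term is $O(t^2)$ and the second is affine in $t$. By minimality, the second term is constant.

**Setting (Q).** Let the filtration be generated by a $d$-dimensional Brownian motion $W$. Let $A$ be a predictable symmetric matrix process with $-I\le A_t\le I$. By [22], the BSDE

$$Y_t=\xi+\frac12\int_t^TZ_s^\top A_sZ_s\,ds-\int_t^TZ_s^\top dW_s\tag{5}$$

has a unique solution with $Y$ bounded. Define $\Pi(\xi)=Y_0$ and $P^0=P$.

In both settings, $E^0$ denotes expectation under $P^0$. For a real bounded claim $B$, put

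$$p(\gamma)=-\frac1\gamma\,\Pi(-\gamma B),\qquad\gamma\in\mathbb R\setminus\{0\}.\tag{6}$$

In (M), $p(\gamma)$ and $p(-\gamma)$ are the buyer's and the seller's indifference prices for risk aversion $\gamma>0$ (see [23,24]). In (Q) with $A=\Sigma\Sigma^\top$ and $B=f(X^0)$, $p(\gamma)$ is the value of (1) in its weak formulation.

All of our results rest on the following theorem.

**Theorem 1.** *In either setting, $\Pi$ has a unique holomorphic extension to the tube $\mathcal T=\{\xi\in L^\infty:\operatorname{osc}(\mathrm{Im}\,\xi)<\pi\}$. It satisfies*

$$\operatorname{ess\,inf}\mathrm{Im}\,\xi\le\mathrm{Im}\,\Pi(\xi)\le\operatorname{ess\,sup}\mathrm{Im}\,\xi.\tag{7}$$

**Remark 1.** For $\Pi(\xi)=\log E[e^\xi]$, the theorem says that the average of points in a convex sector stays in that sector. Weighted geometric and harmonic means have the same property. Informally, a general $e^{\Pi}$ is a continuous composition of such means. The proof works directly with the equation and needs no discretization.

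**Proof of Theorem 1.** Martingales are taken under $P^0$ unless stated otherwise.

*Step 1: a common equation.* We first define a linear operator $\mathcal R$ on real square-integrable martingales.

- In (M), let $M=M_0+\mathcal PM+L$ be the Kunita–Watanabe decomposition, where $\mathcal PM$ is a stochastic integral of $S$ and $[L,S]=0$. Put $\mathcal RM=\mathcal PM/\sqrt2$.
- In (Q), write $M=M_0+\int\psi^\top dW$, and put $\mathcal RM=\int\psi^\top\big(\tfrac{I-A}2\big)^{1/2}dW$.

In both cases,

$$\mathcal RM\text{ is a continuous martingale and }\langle M^c\rangle-\langle\mathcal RM\rangle\text{ is nondecreasing}.\tag{8}$$

Extend $\mathcal R$ complex linearly and the brackets complex bilinearly, and let $\Gamma(M,M')=\langle\mathcal RM,\mathcal RM'\rangle$. We study

$$dU_t=dM_t+U_t^{-1}\,d\Gamma(M,M)_t,\qquad U_T=\zeta.\tag{9}$$

Let $\mathcal V$ be the Banach space of complex continuous adapted processes $F$ of finite variation with $F_0=0$ and

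$$\|F\|_{\mathcal V}=\sup_\sigma\Big\|E^0\Big[\int_\sigma^T|dF|\,\Big|\,\mathcal F_\sigma\Big]\Big\|_\infty<\infty,$$

where $\sigma$ runs over stopping times. To $(\zeta,F)\in L^\infty\times\mathcal V$ we associate

$$M_t=E^0[\zeta-F_T|\mathcal F_t],\qquad U=M+F.$$

Then $U_T=\zeta$ and $\|U\|_\infty\le\|\zeta\|_\infty+\|F\|_{\mathcal V}$. The energy inequality $E^0[(\int_0^T|dF|)^2]\le2\|F\|_{\mathcal V}^2$ shows that $M$ is square integrable. Put

$$\|M\|_*^2=\sup_\sigma\big\|E^0\big[[M,\bar M]_T-[M,\bar M]_\sigma\,\big|\,\mathcal F_\sigma\big]\big\|_\infty.$$

Itô's formula for $|U|^2$, and the Kunita–Watanabe inequality together with (8), give

$$\|M\|_*^2\le\|U\|_\infty^2+2\|U\|_\infty\|F\|_{\mathcal V},\qquad\|\Gamma(M,M')\|_{\mathcal V}\le\|M\|_*\|M'\|_*.\tag{10}$$

Let $\mathcal O$ be the open set of pairs $(\zeta,F)$ for which $\mathrm{Re}\,U$ is bounded below by a positive constant. Define the residual

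$$\mathcal E(\zeta,F)=F-\int_0^\cdot U^{-1}\,d\Gamma(M,M).$$

By (10), this map is built from bounded multilinear maps and from inversion in the Banach algebra of bounded adapted càdlàg processes. Thus $\mathcal E:\mathcal O\to\mathcal V$ is holomorphic. By a *solution* of (9) we mean a zero of $\mathcal E$ in $\mathcal O$.

*Step 2: functions that are convex in $x$ and in $1/x$.* Let $K$ be a closed disc in $\{\mathrm{Re}\,x>0\}$ that is invariant under $x\mapsto1/x$, and let $l\in\{1,2\}$. Operations on $\mathbb C^l$ are coordinatewise, and derivatives are real derivatives on $\mathbb C^l=\mathbb R^{2l}$. Let $\Psi$ be a real function that is smooth near $K^l$, is convex on $K^l$, and satisfies $\Psi(1/x)=\Psi(x)$. Consider the real quadratic forms

$$q_1(x;h)=\tfrac12D^2\Psi(x)[h,h],\qquad q_2(x;h)=q_1(x;h)+D\Psi(x)[h^2/x].$$

The curve $x(t)=(1/x-th/x^2)^{-1}$ equals $x+th+t^2h^2/x+O(t^3)$. Comparing the coefficients of $t^2$ in $\Psi(x(t))=\Psi(1/x-th/x^2)$, we obtain

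$$q_2(x;h)=q_1(1/x;h/x^2).$$

Hence both forms are nonnegative for $x\in K^l$.

Take $l$ elements of $\mathcal O$ whose processes $U$ stay in $K$. Collect their processes and residuals in vectors $\mathbf U,\mathbf M,\mathbf E$. For a quadratic form $q$ and a continuous martingale $\mathbf N$ in $\mathbb R^{2l}$, write $q(d\mathbf N)=\sum_{j,k}q_{jk}\,d\langle N^j,N^k\rangle$. Itô's formula reads

$$d\Psi(\mathbf U)=D\Psi(\mathbf U_-)[d\mathbf M+d\mathbf E]+\big\{q_1(\mathbf U;d\mathbf M^c)-q_1(\mathbf U;d\mathcal R\mathbf M)\big\}+q_2(\mathbf U;d\mathcal R\mathbf M)+dJ,$$

where $J$ is the sum of the jump terms $\Psi(\mathbf U)-\Psi(\mathbf U_-)-D\Psi(\mathbf U_-)[\Delta\mathbf U]$. These terms are nonnegative by convexity.

Applying (8) to rational linear combinations of the components shows that the matrix measure $d\langle\mathbf M^c\rangle-d\langle\mathcal R\mathbf M\rangle$ is positive semidefinite. So the term in braces is nonnegative too. The integral against $\mathbf M$ is a martingale, because $D\Psi$ is bounded on $K^l$. Therefore

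$$\Psi(\mathbf U_\sigma)+E^0\Big[\int_\sigma^Tq_2(\mathbf U;d\mathcal R\mathbf M)\Big|\mathcal F_\sigma\Big]\le E^0\Big[\Psi(\mathbf U_T)+\int_\sigma^T|D\Psi(\mathbf U)|\,|d\mathbf E|\,\Big|\mathcal F_\sigma\Big].\tag{11}$$

*Step 3: an a priori bound.* Let

$$\Phi(x)=\frac{1+|x|^2}{\mathrm{Re}\,x},\qquad K_\rho=\{\mathrm{Re}\,x>0,\ \Phi\le2\rho\}=\{|x-\rho|^2\le\rho^2-1\},\quad\rho>1.$$

We have $\Phi(1/x)=\Phi(x)$. At $x=x_1+ix_2$, the Hessian of $\Phi$ has positive diagonal entries and determinant $4/x_1^4$, so it is positive definite. The discs $K_\rho$ contain 1, are invariant under inversion, and exhaust the right half-plane.

Consider a solution with $\zeta\in K_\rho$ almost surely. Its process $U$ stays in some $K_{\rho'}$, so (11) applies to $\Phi$ with $\mathbf E=0$. It shows that $U$ in fact stays in $K_\rho$. On $K_\rho$ we have $q_2(x;h)\ge c_\rho|h|^2$ with $c_\rho>0$. Moreover, $|dF|\le|U|^{-1}d\Gamma(M,\bar M)$. A second use of (11) now bounds $F$, and we have

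$$U\in K_\rho,\qquad\|F\|_{\mathcal V}\le C_\rho.\tag{12}$$

*Step 4: stability.* In this step, $C$ denotes constants that depend only on $\rho$. Put

$$g(x)=2(\rho+2)\,\mathrm{Re}\,x-1-|x|^2,\qquad\phi(x,y)=\sqrt{g(x)g(y)}.$$

The function $g$ is positive on $K_{\rho+1}$, has Hessian $-2I$, and satisfies $g(1/x)=g(x)/|x|^2$. The geometric mean is concave and has positive partial derivatives. Hence $D^2\phi$ is uniformly negative definite on $K_{\rho+1}^2$. Since

$$D^2(\phi^\alpha)=\alpha\phi^{\alpha-1}\big(D^2\phi+(\alpha-1)\phi^{-1}D\phi\otimes D\phi\big),$$

we can fix an even integer $r$ so large that $\phi^{r/(r-1)}$ is concave on $K_{\rho+1}^2$. Define

$$\Psi(x,y)=\frac{|x-y|^r}{\phi(x,y)^r}=\frac{|x-y|^r}{\big(\phi(x,y)^{r/(r-1)}\big)^{r-1}}.$$

The function $(z,t)\mapsto|z|^r/t^{r-1}$ is jointly convex and nonincreasing in $t>0$. Thus $\Psi$ is convex on $K_{\rho+1}^2$. Inversion divides both $|x-y|$ and $\phi(x,y)$ by $|xy|$, so $\Psi$ is invariant. On $K_{\rho+1}^2$ we also have

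$$C^{-1}|x-y|^r\le\Psi\le C|x-y|^r,\qquad|D\Psi|\le C|x-y|^{r-1}.$$

Let $(\zeta,F)$ be a solution with $\zeta\in K_\rho$. Let $(\zeta',F')\in\mathcal O$ be any pair with $U'\in K_{\rho+1}$ and $\|F'\|_{\mathcal V}\le C_\rho+1$. Put

$$\delta=\|U-U'\|_\infty,\qquad \kappa=\|\zeta-\zeta'\|_\infty+\|\mathcal E(\zeta',F')\|_{\mathcal V}.$$

Since $\|\zeta-\zeta'\|_\infty\le\delta$, inequality (11) gives $\delta^r\le C\delta^{r-1}\kappa$. Thus $\delta\le C\kappa$. Subtracting the two residuals and using (10), we get

$$\|F-F'\|_{\mathcal V}\le \kappa+C\delta+C\|M-M'\|_*\le C\kappa+C\big(\delta^2+2\delta\|F-F'\|_{\mathcal V}\big)^{1/2}.$$

It follows that

$$\|F-F'\|_{\mathcal V}\le C\big(\|\zeta-\zeta'\|_\infty+\|\mathcal E(\zeta',F')\|_{\mathcal V}\big).\tag{13}$$

By (12) and (13), each $\zeta$ admits at most one solution.

*Step 5: existence and holomorphy.* Let $\zeta\in K_\rho$ almost surely. Then $\zeta_s=1+s(\zeta-1)\in K_\rho$ for $s\in[0,1]$. Let $\mathcal I$ be the set of $s$ for which a solution $(\zeta_s,F_s)$ exists and $\mathcal L_s=D_F\mathcal E(\zeta_s,F_s)$ is invertible.

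We have $0\in\mathcal I$, because $(1,0)$ is a solution and $\mathcal L_0$ is the identity. The set $\mathcal I$ is open by the implicit function theorem.

For $s\in\mathcal I$ and $\dot F\in\mathcal V$, apply (13) to $(\zeta_s,F_s+t\dot F)$, divide by $t$, and let $t\downarrow0$. This gives $\|\dot F\|_{\mathcal V}\le C\|\mathcal L_s\dot F\|_{\mathcal V}$, so $\|\mathcal L_s^{-1}\|\le C$.

Now let $s_n\in\mathcal I$ converge to $s$. By (13), $F_{s_n}$ converges in $\mathcal V$. By (12), the limiting pair lies in $\mathcal O$, and so it is a solution. The operator $\mathcal L_s$ is a norm limit of operators with uniformly bounded inverses, so it is invertible. Hence $\mathcal I$ is closed, and $\mathcal I=[0,1]$.

Thus (9) has a unique solution $U(\zeta)$ whenever $\zeta\in L^\infty$ and $\operatorname{ess\,inf}\mathrm{Re}\,\zeta>0$. By uniqueness and the holomorphic implicit function theorem, the solution depends holomorphically on $\zeta$.

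*Step 6: identification for real data.* Let $\xi$ be real and $U=U(e^\xi)$. The conjugate of $U$ is also a solution, so $U$ is real and positive, and $Y=\log U$ is bounded. We claim that $Y_0=\Pi(\xi)$. In (Q), Itô's formula shows that $Y$ and $Z=\psi/U$ solve (5), which proves the claim.

In (M), put

$$G=\int U_-^{-1}\,d(\mathcal PM),\qquad D=e^{Y-Y_0-G},\qquad\sigma_n=\inf\{t:|G_t|\ge n\}\wedge T.$$

The process $G$ is a stochastic integral of the continuous process $S$. Hence $E^Q[G_{\sigma_n}]=0$ for all $Q\in\mathcal M$. Almost surely, $\sigma_n=T$ for large $n$.

Equation (9) reads $dU=U_-dG+dL+\frac12U\,d\langle G\rangle$. The product rule gives $dD=U_0^{-1}e^{-G}dL$. So $D$ stopped at $\sigma_n$ is a bounded positive martingale whose covariation with $S$ is zero. Therefore $Q_n=D_{\sigma_n}\cdot P^0$ belongs to $\mathcal M$.

For any $Q\in\mathcal M$, Jensen's inequality gives

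$$E^Q[Y_{\sigma_n}]-Y_0=E^Q[\log D_{\sigma_n}]\le H(Q|P^0),$$

with equality for $Q=Q_n$. Letting $n\to\infty$ and using (4), we obtain $\Pi(\xi)\le Y_0$. Since (4) is an equality for $Q_n$, we also have

$$\Pi(\xi)\ge E^{Q_n}[\xi]-H(Q_n|P^0)\ge Y_0-2\|Y\|_\infty Q_n(\sigma_n<T).$$

The entropies $H(Q_n|P^0)$ are at most $2\|Y\|_\infty$, so the densities $D_{\sigma_n}$ are uniformly integrable. Hence $Q_n(\sigma_n<T)\to0$, and the claim follows.

*Step 7: conclusion.* Let $\xi\in\mathcal T$, and let $y_-$ and $y_+$ be the essential infimum and supremum of $\mathrm{Im}\,\xi$. For $\theta\in(y_+-\pi/2,\ y_-+\pi/2)$, define

$$\Pi(\xi)=i\theta+\log U_0(e^{\xi-i\theta}),\tag{14}$$

with the principal logarithm. Equation (9) is homogeneous of degree one, and a small rotation of a solution stays in $\mathcal O$. By uniqueness, the right-hand side of (14) is locally constant in $\theta$, and hence constant.

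By Steps 5 and 6, (14) is a holomorphic extension of $\Pi$. It is unique because $\mathcal T$ is convex and contains all real $\xi$. Finally, $|\mathrm{Im}\,\Pi(\xi)-\theta|<\pi/2$ for every admissible $\theta$. Letting $\theta$ tend to the two endpoints gives (7). $\square$

**Remark 2.** The proof also produces the coefficients in (2). Take $\zeta=e^{-\gamma B}$ and expand (9) in $\gamma$. Since $M-M_0=O(\gamma)$, the coefficient of $\gamma^k$ in $F$ involves only terms of lower order. Each new order therefore requires one conditional expectation and one application of $\mathcal R$. In (M), this is a quadratic hedging problem. With $M^B_t=E^0[B|\mathcal F_t]$, the identity $U_0=E^0[\zeta-F_T]$ gives

$$p_0=m:=E^0[B],\qquad p_1=-\frac v2,\qquad v:=\operatorname{Var}^0[B]-2E^0\big[\langle\mathcal RM^B\rangle_T\big].\tag{15}$$

In (M), $v$ is the variance of the residual of the quadratic hedge, so (15) is the mean-variance expansion.

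We now fix the claim and vary $\gamma$. In (M), let $\overline V_t$ and $\underline V_t$ be the càdlàg versions of the essential supremum and infimum of $E^Q[B|\mathcal F_t]$ over the measures $Q\in\mathcal M$ equivalent to $P$. They are the endpoints of the no-arbitrage interval at time $t$. We call $b\in\mathbb R$ and $w>0$ a *base* and a *width* of $B$ if one of the following conditions holds:

- (W1) $b\le B\le b+w$ almost surely.
- (W2) The setting is (M), $b=\underline V_0$, and almost surely $\overline V_t-\underline V_t\le w$ for all $t$.

We also introduce the kernel

$$k_\gamma(s)=\frac u{1-su},\qquad u=1-e^{-\gamma},\qquad0\le s\le1.\tag{16}$$

Note that $\int_0^\lambda k_\gamma(s)\,ds=-\log(1-\lambda u)$, which equals $\gamma$ for $\lambda=1$.

**Theorem 2.** *In either setting, let $B$ be a bounded claim with base $b$ and width $w$. Then $p$ extends holomorphically to the strip $|\mathrm{Im}\,\gamma|<\pi/w$. There is a measurable function $\eta:[0,1]\to[0,1]$, unique up to null sets, such that in this strip*

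$$p(\gamma)=b+\frac1\gamma\int_0^1k_{\gamma w}(s)\,\eta(s)\,ds.\tag{17}$$

*Conversely, let $b=0$ and $w=1$. Every measurable $\eta:[0,1]\to[0,1]$ arises from a $\{0,1\}$-valued claim in some model of type (Q). Every nonincreasing such $\eta$ arises from a $\{0,1\}$-valued claim in a model of type (M).*

**Proof of Theorem 2.** If $\tilde p$ is the price of $(B-b)/w$, then $p(\gamma)=b+w\tilde p(\gamma w)$. We may therefore assume $b=0$ and $w=1$. Put $\Lambda(\gamma)=\gamma p(\gamma)=-\Pi(-\gamma B)$.

*Step 1: the strip.* We show that $\Lambda$ is holomorphic for $|\mathrm{Im}\,\gamma|<\pi$ and that

$$0\le\mathrm{Im}\,\Lambda(\gamma)\le\mathrm{Im}\,\gamma\qquad\text{for }0\le\mathrm{Im}\,\gamma<\pi.\tag{18}$$

Under (W1), this follows from Theorem 1.

Under (W2), we use the optional decomposition theorem [25]. It gives

$$\overline V=\overline V_0+\int\overline\vartheta\,dS-\overline C,\qquad\underline V=\int\underline\vartheta\,dS+\underline C,$$

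with $\overline C$ and $\underline C$ nondecreasing, adapted, càdlàg and zero at time 0. Fix $w'>1$. We construct a stochastic integral $N$ of $S$ between the barriers $\overline V-w'$ and $\underline V$, whose distance is at least $w'-1$. This is an analogue of the separation theorem in [26].

Start from $N_0=0=\underline V_0$. Hold $\underline\vartheta$ until $N$ reaches the lower barrier, then hold $\overline\vartheta$ until it reaches the upper barrier, and repeat. While $\underline\vartheta$ is held, $\underline V-N$ is nondecreasing. The process $N-(\overline V-w')$ has only upward jumps, so the lower barrier is reached without overshoot. The other phase is symmetric.

The switching times increase strictly, by right continuity. They cannot accumulate, since $N$ is continuous and the two barriers would then have equal left limits. Thus $N$ is bounded and $0\le B-N_T\le w'$. We have $E^Q[N_T]=0$ for all $Q\in\mathcal M$, and so

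$$\Lambda(\gamma)=-\Pi(-\gamma(B-N_T)).$$

Apply Theorem 1 and let $w'\downarrow1$. Since $\Lambda(0)=0$, the function $p$ is holomorphic in the same strip.

*Step 2: the representation.* The function $\varphi(x)=\Lambda(\log x)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$. By (18), its imaginary part in the upper half-plane is a harmonic function with values in $[0,\pi]$. It is therefore the Poisson integral of its boundary values. These vanish on $(0,\infty)$, and we write them as $\pi\tilde\eta(t)$ at the point $-t<0$. Hence

$$\varphi(x)=\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)\tilde\eta(t)\,dt,$$

because both sides have the same imaginary part and vanish at $x=1$. The substitution $s=t/(1+t)$ gives (17). Uniqueness follows from Fatou's theorem, which gives, for almost every $s$,

$$\eta(s)=\frac1\pi\lim_{y\uparrow\pi}\mathrm{Im}\,\Lambda\Big(\log\frac s{1-s}+iy\Big).\tag{19}$$

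*Step 3: the converse.* Given $\eta$, define $\varphi$ by the integral above. The function $e^\varphi$ is positive and nondecreasing on $(0,\infty)$, and it maps the upper half-plane into its closure. Any such function holomorphic on $\mathbb C\setminus(-\infty,0]$ is a positive mixture of $1$, $x$ and $x/(x+t)$, $t>0$ (see [27], Theorem 6.2). Since $e^{\varphi(1)}=1$, there is a probability measure $\nu$ on $[0,1]$ with

$$e^{\varphi(x)}=\int\frac{\nu(d\lambda)}{1-\lambda+\lambda/x}=\int\frac{\nu(d\lambda)}{1-\lambda u},\qquad x=e^\gamma.$$

In (Q), take $d=1$ and $T=2$, with $A=-1$ on $[0,1]$ and $A=1$ on $(1,2]$. Let $\lambda$ be a function of $W_1$ with law $\nu$. Put $B=\mathbf 1\{\mathcal N(W_2-W_1)\le\lambda\}$, where $\mathcal N$ is the standard normal distribution function. For $\xi=-\gamma B$, the process $e^Y$ is a martingale on $[1,2]$ and $e^{-Y}$ is a martingale on $[0,1]$. Hence

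$$e^{Y_1}=1-\lambda u,\qquad e^{\Lambda(\gamma)}=e^{-Y_0}=E\big[(1-\lambda u)^{-1}\big]=e^{\varphi(e^\gamma)}.$$

If $\eta$ is nonincreasing, choose instead a probability measure $\nu$ on $[0,1]$ with $\nu((s,1])=\eta(s)$ almost everywhere. Let the filtration be generated by a Brownian motion $(W^1,W^2)$ on $[0,2]$, and let $S_t=\exp(W^1_t-t/2)$. Then $P^0=P$. The operator $\mathcal R$ is the same as in (Q) with $A=\operatorname{diag}(0,1)$, so the two functionals $\Pi$ agree.

Let $\lambda$ be a function of $W^1_1$ with law $\nu$, and put $B=\mathbf 1\{\mathcal N(W^2_2-W^2_1)\le\lambda\}$. The solution of (5) is $Y_t=\log E[e^{-\gamma B}|\mathcal F_t]$ on $[1,2]$ and $Y_t=E[Y_1|\mathcal F_t]$ on $[0,1]$. Therefore

$$\Lambda(\gamma)=-\int\log(1-\lambda u)\,\nu(d\lambda)=\int_0^1k_\gamma(s)\,\eta(s)\,ds.\tag{20}$$

This completes the proof. $\square$

**Corollary 1.** *Under the assumptions of Theorem 2, $|p_k|\le\frac w2(w/\pi)^k$ for $k\ge1$. If $q=|\gamma|w/\pi<1$, then for all $n\ge1$,*

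$$\Big|p(\gamma)-\sum_{k=0}^{n-1}p_k\gamma^k\Big|\le\frac w2\,\frac{q^n}{1-q}.\tag{21}$$

*Moreover, for every $\gamma>0$,*

$$p(\gamma)=b+\frac1\gamma\sum_{j=0}^\infty\mu_j\,(1-e^{-\gamma w})^{j+1},\qquad\mu_j=\int_0^1s^j\eta(s)\,ds\ge0.\tag{22}$$

*For each $n$, the vectors $(p_0-b,p_1,\dots,p_{n-1})$ and $(\mu_0,\dots,\mu_{n-1})$ determine each other through a linear map that depends only on $w$.*

**Proof of Corollary 1.** Let $b=0$ and $w=1$. For $k\ge1$ and $0<r<\pi$,

$$p_kr^{k+1}=\frac2\pi\int_0^\pi\Big(\mathrm{Im}\,\Lambda(re^{i\theta})-\frac r2\sin\theta\Big)\sin((k+1)\theta)\,d\theta.$$

By (18), the expression in parentheses is at most $\frac r2\sin\theta$ in absolute value. The Cauchy–Schwarz inequality gives $|p_k|r^{k+1}\le r/2$. Letting $r\uparrow\pi$ proves the coefficient bound, and (21) follows.

Expanding (16) as a geometric series gives (22) whenever $|u|<1$. This includes all $\gamma>0$ and a complex neighborhood of 0. Since $u=\gamma+O(\gamma^2)$, the relation between the two sets of coefficients is triangular and invertible. $\square$

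The partial sums of (22) are lower bounds that increase to the buyer's price at every risk aversion. We now find the best way to use finitely many coefficients. For the rest of this section we normalize to $b=0$ and $w=1$. The general case follows from $p(\gamma)=b+w\tilde p(\gamma w)$.

Fix a real $\gamma\ne0$ and $n\ge1$. Let $P_n(s)=\sum_{j<n}c_js^j$ be the polynomial that interpolates $k_\gamma$ at the points

$$s_i=\cos^2\frac{i\pi}{2(n+1)},\qquad i=1,\dots,n.$$

Define

$$\hat p_n(\gamma)=\frac12+\frac1\gamma\sum_{j=0}^{n-1}c_j\Big(\mu_j-\frac1{2(j+1)}\Big).\tag{23}$$

By Corollary 1, this is an affine function of $p_0,\dots,p_{n-1}$ whose coefficients do not depend on the model or the claim.

**Theorem 3.** *In either setting, let $B$ be a bounded claim with base 0 and width 1, and put $\tau=\tanh(\gamma/4)$. Then*

$$|p(\gamma)-\hat p_n(\gamma)|\le\frac2{|\gamma|}\operatorname{artanh}\big(|\tau|^{n+1}\big).\tag{24}$$

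*Conversely, consider any rule, linear or not, that estimates $p(\gamma)$ from $p_0,\dots,p_{n-1}$ alone.*

1. *For some $\{0,1\}$-valued claim in a model of type (Q), its error is at least the right-hand side of (24).*
2. *For some $\{0,1\}$-valued claim in a model of type (M), its error is at least $|\tau|^{n+1}/((n+1)|\gamma|)$.*

**Proof of Theorem 3.** By (17) and $\int_0^1k_\gamma\,ds=\gamma$,

$$\gamma\big(p(\gamma)-\hat p_n(\gamma)\big)=\int_0^1(k_\gamma-P_n)\Big(\eta-\frac12\Big)ds,\qquad k_\gamma(s)-P_n(s)=k_\gamma(s)\prod_{i=1}^n\frac{u(s-s_i)}{1-us_i}.\tag{25}$$

The second identity holds because the product vanishes at the nodes and equals 1 at the pole $s=1/u$.

Substitute $s=\cos^2(\theta/2)$, $0\le\theta\le\pi$. Then $1-su$ is a positive constant times $1-2\tau\cos\theta+\tau^2$, whose logarithm is $-2\sum_{j\ge1}\tau^j\cos(j\theta)/j$. Differentiating in $\theta$, we obtain, for every bounded measurable function $\chi$,

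$$\int_0^1k_\gamma\,\chi\,ds=2\sum_{j\ge1}\tau^j\int_0^\pi\chi\,\sin(j\theta)\,d\theta.\tag{26}$$

Also $|ds|=\frac12\sin\theta\,d\theta$, and a polynomial in $s$ of degree less than $n$, multiplied by $\sin\theta$, is a linear combination of $\sin\theta,\dots,\sin(n\theta)$.

Take $\chi=\operatorname{sgn}\sin((n+1)\theta)$. The integral $\int_0^\pi\chi\sin(j\theta)\,d\theta$ equals $2/l$ if $j=l(n+1)$ with $l$ odd, and it vanishes otherwise. So $\chi$ is orthogonal on $[0,1]$ to all polynomials of degree less than $n$. By (25), $k_\gamma-P_n$ changes sign exactly where $\chi$ does. Hence

$$\int_0^1|k_\gamma-P_n|\,ds=\Big|\int_0^1k_\gamma\,\chi\,ds\Big|=4\operatorname{artanh}\big(|\tau|^{n+1}\big).$$

Since $|\eta-\frac12|\le\frac12$, this proves (24).

By Theorem 2, both densities $\eta_\pm=(1\pm\chi)/2$ occur in (Q). They have the same moments $\mu_0,\dots,\mu_{n-1}$, and hence the same $p_0,\dots,p_{n-1}$. Their values $p(\gamma)$ differ by twice the right-hand side of (24). This proves the first lower bound.

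For the second, take

$$\eta_\pm=\frac1\pi\Big(\theta\pm\frac{\sin((n+1)\theta)}{n+1}\Big).$$

These functions increase from 0 to 1 in $\theta$. They are therefore nonincreasing in $s$, and they occur in (M). Their first $n$ moments agree. By (26), their values $\gamma p(\gamma)$ differ by $2\tau^{n+1}/(n+1)$. $\square$

For $n=2$, the nodes are $1/4$ and $3/4$. Comparing (15) with (22) gives $m=\int_0^1\eta\,ds$ and $v=\int_0^1(1-2s)\eta\,ds$. Formula (23) becomes

$$\hat p_2(\gamma)=\frac12+\frac{8\big[(m-\frac12)\sinh\gamma-v(\cosh\gamma-1)\big]}{\gamma\,(5+3\cosh\gamma)}.\tag{27}$$

It uses the same two inputs as the mean-variance expansion $m-\gamma v/2$ and agrees with it up to $O(\gamma^2)$. These inputs also give two-sided bounds for every $\gamma$.

**Corollary 2.** *Under the assumptions of Theorem 3, let $0<m<1$ and put*

$$J_\gamma(m,v)=\frac1\gamma\log\frac{2m-(m-m^2-v)u}{2m-(m+m^2-v)u},\qquad u=1-e^{-\gamma}.$$

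*Then*

$$J_\gamma(m,v)\le p(\gamma)\le1-J_\gamma(1-m,-v).\tag{28}$$

*Each bound is attained in (Q) by a $\{0,1\}$-valued claim with the given $m$ and $v$.*

**Proof of Corollary 2.** Since $0\le\eta\le1$ and $\int\eta\,ds=m$, we have $|v|\le m(1-m)$. Put $a=(m-m^2-v)/(2m)$. Then $[a,a+m]\subset[0,1]$, and the indicator $\eta_*$ of this interval has the same moments $\mu_0$ and $\mu_1$ as $\eta$.

The function $k_\gamma/\gamma$ is convex on $[0,1]$. Let $\ell$ be the affine function that agrees with it at $a$ and $a+m$. Then $(k_\gamma/\gamma-\ell)(\eta-\eta_*)\ge0$ pointwise, while $\int\ell\,(\eta-\eta_*)\,ds=0$. Hence

$$p(\gamma)\ge\frac1\gamma\int_a^{a+m}k_\gamma\,ds=J_\gamma(m,v).$$

The same argument for $1-\eta$ gives the upper bound. Both extremal densities occur in (Q) by Theorem 2. $\square$

**Remark 3.** The bounds (28) are the counterpart of the Hashin–Shtrikman bounds for two-phase composites (see [18]). The nodes in (23) are the classical ones for best $L^1$ approximation [19]. Theorem 2 is what makes these tools applicable to control problems.

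## 3. Examples

All examples in this section are computed in closed form.

### 3.1. Free Energy with a Bounded Measurable Payoff Function

Let $A=I$ in (Q) and $0\le B\le1$, so that $\Lambda(\gamma)=-\log E[e^{-\gamma B}]$. This includes the bounded payoffs in [1]. If $B'$ is an independent copy of $B$ and $\gamma=x+iy$ with $0\le y<\pi$, then

$$\mathrm{Im}\,\Lambda'(\gamma)=-\frac{E\big[(B-B')\sin(y(B-B'))\,e^{-x(B+B')}\big]}{2\,|E[e^{-\gamma B}]|^2}\le0.$$

By (19), $\eta$ is nonincreasing, so $\Lambda$ has the form (20). Thus the free energy of any payoff with values in $[0,1]$ is an average of free energies of digital payoffs. In particular, for every truncation order and every real $\gamma$, the largest error of (2) among these free energies is attained by a digital payoff.

### 3.2. Indifference Pricing under the Black–Scholes Model with a Digital Payoff Function

Consider the market leading to (20), which has one traded asset and one nontraded factor. For $\nu=\delta_{1/2}$,

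$$p(\gamma)=\frac12-\frac1\gamma\log\cosh\frac\gamma2.\tag{29}$$

This function is singular at $\gamma=\pm i\pi$. So the constant $\pi$ in Theorems 1 and 2 and in Corollary 1 cannot be increased.

If $\nu$ has a dense set of atoms, then $\eta$ has a dense set of jumps. By (19), $p$ cannot be continued across any point of the lines $\mathrm{Im}\,\gamma=\pm\pi$. The strip is then the exact domain of holomorphy.

For $\nu=(1-\alpha)\delta_0+\alpha\delta_{1/2}$ with $0<\alpha<1$, the price is $\alpha$ times (29), so the radius is still $\pi$. On the other hand, $0\le B\le\mathbf 1\{\lambda=1/2\}$, and the upper bound is replicable at cost $\alpha$. Hence it is not enough to impose (W2) at time zero only.

Table 1 evaluates the bound (24). In the last two rows, the Taylor series of (29) diverges, while $\hat p_n$ converges.

**Table 1.** The error bound (24) for claims of width 1.

| | $n=2$ | $n=5$ | $n=10$ | $n=20$ |
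|---|---|---|---|---|
| $\gamma=1$ | $2.9\times10^{-2}$ | $4.3\times10^{-4}$ | $3.8\times10^{-7}$ | $3.0\times10^{-13}$ |
| $\gamma=2$ | $9.9\times10^{-2}$ | $9.7\times10^{-3}$ | $2.1\times10^{-4}$ | $9.1\times10^{-8}$ |
| $\gamma=4$ | $2.4\times10^{-1}$ | $9.9\times10^{-2}$ | $2.5\times10^{-2}$ | $1.6\times10^{-3}$ |
| $\gamma=6$ | $3.2\times10^{-1}$ | $2.1\times10^{-1}$ | $1.2\times10^{-1}$ | $4.1\times10^{-2}$ |

### 3.3. Indifference Pricing with an Unbounded Payoff Function

In the same market, let $B=W^1_1\operatorname{sgn}(W^2_2-W^2_1)$, which is standard normal. We use (3) with the supremum restricted to measures of finite entropy. The measure $Q^*$ with density $e^{-\gamma B}/\cosh(\gamma W^1_1)$ belongs to $\mathcal M$, and $W^1$ is a Brownian motion under every $Q\in\mathcal M$. Hence

$$\gamma E^Q[B]+H(Q|P)=H(Q|Q^*)-E[\log\cosh(\gamma W^1_1)],$$

and so $\gamma p(\gamma)=-E[\log\cosh(\gamma W^1_1)]$. Its Taylor coefficients are those of $-\log\cosh$ multiplied by Gaussian moments, so the radius of convergence is zero. Boundedness therefore cannot be replaced by Gaussian tails.

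### 3.4. Indifference Pricing under a Model with Jumps

Fix $a>1$ and put $c=(1+a^{-2})^{-1}$. In a one-period market, let $\Delta S$ take each of the values $\pm1$ with probability $c/2$, and each of the values $\pm a$ with probability $c/(2a^2)$. Let $B=\Delta S\,\mathbf 1\{|\Delta S|=1\}$, so that $\operatorname{osc}B=2$. Then

$$R(\gamma):=e^{-\gamma p(\gamma)}=\min_\vartheta E[e^{-\gamma B+\vartheta\Delta S}]=c\min_\vartheta\big\{\cosh(\gamma-\vartheta)+a^{-2}\cosh(a\vartheta)\big\}.$$

The minimizer satisfies $\sinh(\gamma-\vartheta)=a^{-1}\sinh(a\vartheta)$, and $R'(\gamma)=ca^{-1}\sinh(a\vartheta)$. Continuing these identities to $\vartheta=it$ for small $t$ gives

$$R'(iy(t))=ica^{-1}\sin(at),\qquad y(t)=t+\arcsin\big(a^{-1}\sin(at)\big).$$

The function $y$ increases from $0$ to $\pi/a$ on $[0,\pi/a]$, and $y'(\pi/a)=0$. If $p$ were holomorphic in a disc of radius greater than $\pi/a$, the identity would persist up to $t=\pi/a$. Differentiating it there would give $0=-ic$. So the radius is at most $\pi/a$, and no universal radius exists when traded prices may jump.

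## 4. Conclusions

For bounded claims in markets with continuous prices and an equivalent local martingale measure of finite entropy, the risk-aversion expansion converges for $|\gamma|<\pi/w$, and the constant is sharp. Its first $n$ coefficients determine the price at every risk aversion, with the optimal geometric rate $\tanh(|\gamma|w/4)$. For the quadratic BSDEs (5), we also obtained a complete description of the value curves and the exact minimax error.

Three questions remain open. First, the densities $\eta$ that arise from markets include all nonincreasing ones, but not all measurable ones, since $v\ge0$ in a market. We have not characterized them. Second, for fixed $\gamma$, the two bounds for markets in Theorem 3 differ by a factor of order $n$. Third, we have treated the coefficients as exact. It would be useful to combine (23) with high-order weak approximations such as those in [1] and to analyze the total cost.

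## Abbreviations

BMO: Bounded Mean Oscillation

BSDE: Backward Stochastic Differential Equation

## References

1. Kannari, M.; Naito, R.; Yamada, T. Asymptotic expansion and weak approximation for a stochastic control problem on path space. *Entropy* **2024**, *26*, 119.
2. Boué, M.; Dupuis, P. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **1998**, *26*, 1641–1659.
3. Fleming, W.H. Risk sensitive stochastic control and differential games. *Commun. Inf. Syst.* **2006**, *6*, 161–177.
4. Davis, M.H.A. Optimal hedging with basis risk. In *From Stochastic Calculus to Mathematical Finance*; Springer: Berlin, Germany, 2006; pp. 169–187.
5. Monoyios, M. Malliavin calculus method for asymptotic expansion of dual control problems. *SIAM J. Financ. Math.* **2013**, *4*, 884–915.
6. Kallsen, J.; Rheinländer, T. Asymptotic utility-based pricing and hedging for exponential utility. *Stat. Decis.* **2011**, *28*, 17–36.
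7. Ménassé, C.; Tankov, P. Asymptotic indifference pricing in exponential Lévy models. *arXiv* **2015**, arXiv:1502.03359.
8. Mania, M.; Schweizer, M. Dynamic exponential utility indifference valuation. *Ann. Appl. Probab.* **2005**, *15*, 2113–2143.
9. Becherer, D. Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging. *Ann. Appl. Probab.* **2006**, *16*, 2027–2054.
10. Kramkov, D.; Pulido, S. Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model. *SIAM J. Financ. Math.* **2016**, *7*, 567–587.
11. Tevzadze, R. Solvability of backward stochastic differential equations with quadratic growth. *Stoch. Process. Appl.* **2008**, *118*, 503–515.
12. Frei, C.; dos Reis, G. A financial market with interacting investors: Does an equilibrium exist? *Math. Financ. Econ.* **2011**, *4*, 161–182.
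13. Xing, H.; Žitković, G. A class of globally solvable Markovian quadratic BSDE systems and applications. *Ann. Probab.* **2018**, *46*, 491–550.
14. Kendall, W.S. Probability, convexity, and harmonic maps with small image I: Uniqueness and fine existence. *Proc. Lond. Math. Soc.* **1990**, *61*, 371–406.
15. Darling, R.W.R. Constructing gamma-martingales with prescribed limit, using backwards SDE. *Ann. Probab.* **1995**, *23*, 1234–1261.
16. Bergman, D.J. The dielectric constant of a composite material: A problem in classical physics. *Phys. Rep.* **1978**, *43*, 377–407.
17. Golden, K.; Papanicolaou, G. Bounds for effective parameters of heterogeneous media by analytic continuation. *Commun. Math. Phys.* **1983**, *90*, 473–491.
18. Milton, G.W. *The Theory of Composites*; Cambridge University Press: Cambridge, UK, 2002.
19. Krein, M.G.; Nudelman, A.A. *The Markov Moment Problem and Extremal Problems*; American Mathematical Society: Providence, RI, USA, 1977.
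20. Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **1975**, *3*, 146–158.
21. Frittelli, M. The minimal entropy martingale measure and the valuation problem in incomplete markets. *Math. Financ.* **2000**, *10*, 39–52.
22. Kobylanski, M. Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* **2000**, *28*, 558–602.
23. Delbaen, F.; Grandits, P.; Rheinländer, T.; Samperi, D.; Schweizer, M.; Stricker, C. Exponential hedging and entropic penalties. *Math. Financ.* **2002**, *12*, 99–123.
24. Kabanov, Y.M.; Stricker, C. On the optimal portfolio for the exponential utility maximization: Remarks to the six-author paper. *Math. Financ.* **2002**, *12*, 125–134.
25. Kramkov, D.O. Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. *Probab. Theory Relat. Fields* **1996**, *105*, 459–479.
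26. Choulli, T.; Stricker, C. Séparation d'une sur- et d'une sousmartingale par une martingale. In *Séminaire de Probabilités XXXII*; Springer: Berlin, Germany, 1998; pp. 67–72.
27. Schilling, R.L.; Song, R.; Vondraček, Z. *Bernstein Functions: Theory and Applications*, 2nd ed.; De Gruyter: Berlin, Germany, 2012.
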